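# On Approximate Thompson Sampling for Smooth Bandits: A Threshold for the Laplace Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling with non-Gaussian rewards is often implemented through a Laplace approximation, which replaces the log-likelihood by a quadratic. We determine how smooth the reward function of a continuum-armed bandit must be for this to be safe under every prior. For rewards from a non-Gaussian exponential family and $\beta$-Hölder reward functions on $[0,1]^d$, the threshold is $\beta=2d/3$. Above it, a batched Laplace sampler with no variance inflation has Bayesian regret of the minimax order $\tilde O(T^{(\beta+d)/(2\beta+d)})$ under every prior. Below it, some priors make the regret polynomially larger, although exact Thompson Sampling keeps the minimax order. The lower bound also holds for a sampler that is updated in every round, and we show that this sampler is optimal when $\beta>d$. The proofs link the accuracy of the approximation to the estimation of a cubic functional.

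## 1 Introduction

Thompson Sampling (TS) (Thompson, 1933) chooses an action by drawing a reward function from the posterior and maximising it. Its Bayesian guarantees rest on one identity: given the data, the draw and the true function have the same law. Outside conjugate models the draw usually comes from an approximate posterior, and the identity is lost.

Grant and Leslie (2020) bounded the Bayesian regret of exact TS under an arbitrary prior on smooth functions. They closed by asking how much of its performance survives approximation. We study this question for quadratic approximations of the log-likelihood, and find a phase transition in the smoothness of the reward function.

### 1.1 Bandit Problems

In a continuum-armed bandit, a decision-maker repeatedly selects a point of $[0,1]^d$ and receives a noisy evaluation of an unknown function there. Regret is the reward lost by not always selecting a maximiser. For functions of smoothness $\beta$, the minimax regret over $T$ rounds is, up to logarithms, of order $T^\gamma$, where
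$$\gamma=\frac{\beta+d}{2\beta+d}.$$
We call this order *optimal*.

### 1.2 Approximate Thompson Sampling

A quadratic log-likelihood turns binary, count or waiting-time rewards into Gaussian pseudo-observations. Any sampler for Gaussian regression under the given prior can then be used. For a Gaussian prior and an expansion at the mode, this is the classical Laplace approximation, popularised for TS by Chapelle and Li (2011). We keep the name, but leave the prior unchanged and expand about an estimate of the reward function, since a general prior has no useful mode.

Each observation contributes only a third-order error. In a nonparametric model, however, these errors can accumulate over many directions. Their sum can then outweigh the evidence and suppress a hypothesis that needs to be explored.

### 1.3 Model

Let $P_\theta(dy)=e^{\theta y-\psi(\theta)}\lambda(dy)$ be a non-degenerate exponential family, such as the Bernoulli, Poisson or exponential family. Let $\Theta$ be a compact interval of positive length in the interior of its natural parameter space. Write $\mathcal I=\psi'(\Theta)$ and $\vartheta=(\psi')^{-1}$.

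Put $\mathcal A=[0,1]^d$ and $M=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the functions $f:\mathcal A\to\mathcal I$ whose partial derivatives of orders $1,\dots,M$ are bounded by $L$, and whose derivatives of order $M$ are $(\beta-M)$-Hölder with constant $L$. The smoothness condition of Grant and Leslie is the case $d=1$, $\beta=M+1$. Fix a measurable maximiser $a^*(g)$ for each $g\in\mathcal F$.

The reward function $f_0$ is drawn from a prior $p_0$ on $\mathcal F$. Action $a_t$ yields the reward $R_t=f_0(a_t)+\eta_t$ with law $P_{\vartheta(f_0(a_t))}$, so the noise is uniformly sub-exponential. Let $\mathcal H_t$ be the history of actions and rewards, and $p_t$ the posterior. The Bayesian regret is
$$BR(T)=\mathbb E\sum_{t=1}^T\big[f_0(a^*(f_0))-f_0(a_t)\big].$$

An *approximate TS* policy has deterministic update times $t_0<t_1<\cdots$. Its first $t_0$ actions are fixed. In each round of $(t_k,t_{k+1}]$ it draws $g$ independently from an $\mathcal H_{t_k}$-measurable law $q_{t_k}$ and plays $a^*(g)$.

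Given *expansion points* $m_i\in\mathcal I$, set $\delta_i(g)=\vartheta(g(a_i))-\vartheta(m_i)$ and $v_i=\psi''(\vartheta(m_i))$. The *Laplace posterior* is
$$q_t(dg)\propto e^{\ell_t(g)}p_0(dg),\qquad \ell_t(g)=\sum_{i\le t}\Big[\delta_i(g)(R_i-m_i)-\tfrac12v_i\delta_i(g)^2\Big].\tag{1}$$

**Notation.** Constants $c,C>0$ may change from line to line. They depend on $\beta,d,L$, the reward family and other fixed parameters, but never on $T$ or the prior. We write $\Lambda$ for a factor of the form $C\log^C T$, and take $T$ sufficiently large. A probability is *negligible* if it is $O(T^{-A})$ for every $A$, and the complementary event then holds *with overwhelming probability* (w.o.p.).

### 1.4 Related Work

Russo and Van Roy (2014) showed that confidence bounds control the Bayesian regret of exact TS. Using their eluder dimension, Grant and Leslie (2020) obtained the exponent $(2M^2+11M+10)/(4M^2+14M+12)$ for $d=1$, together with a lower bound of order $T^\gamma$. Liu, Wang and Singh (2021) attained $\tilde O(T^\gamma)$ with a local polynomial upper confidence bound algorithm. See Singh (2021) for lower bounds in general dimension.

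For approximate TS, Phan et al. (2019) showed that a small constant divergence from the posterior can cause linear regret. Positive results concern finitely many arms (Mazumdar et al., 2020; Fan and Glynn, 2021), generalised linear models with an inflated Laplace approximation (Kveton et al., 2020), and sparse or tempered Gaussian processes (Vakili et al., 2021; Roy et al., 2026). Hamidi and Bayati (2020) made a mismatched linear sampler fail by accumulating small biases over many coordinates, a mechanism that our lower bound shares. We know of no earlier optimal guarantee for Laplace sampling under general nonparametric priors.

In regular models with $K$ parameters and $N$ observations, Gaussian approximation is associated with the condition $K^2\ll N$ (Portnoy, 1988; Katsevich, 2023). Grama and Nussbaum (1998) proved that exponential family regression on an interval is asymptotically equivalent to a Gaussian experiment when $\beta>1/2$.

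Our proofs borrow several ideas. The estimator of Section 3.2 follows work on cubic functionals and higher-order influence functions (Kerkyacharian and Picard, 1996; Robins et al., 2008). We adapt it to arbitrary designs with barycentric spanners (Awerbuch and Kleinberg, 2008). Our confidence band combines the sorting of observations by accuracy (Auer, 2002) with the method of mixtures (Abbasi-Yadkori et al., 2011). The lower bound uses priors with matching moments, as in Lepski et al. (1999).

### 1.5 Key Contributions and Structure

Our main contribution is the threshold $\beta=2d/3$. Above it, batched Laplace TS has optimal regret under every prior (Theorem 2). Below it, this fails by a polynomial factor for every non-Gaussian exponential family (Theorem 4). For example, the approximation is safe for Lipschitz functions on an interval and unsafe for Lipschitz functions on a square. For updates in every round we prove the same lower bound, and optimality when $\beta>d$.

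Section 2 gives a general regret bound for approximate TS. Section 3 treats the Laplace posterior, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 General Bound on the Bayesian Regret

An error that is small in total variation may still add a fixed regret to every round. We therefore use a multiplicative notion of accuracy. Call $q_t$ *faithful* if, for every measurable $S\subseteq\mathcal F$,
$$q_t(S)\le\Big(1+\frac1{\log T}\Big)p_t(S)+T^{-2},$$
and the same holds with $p_t$ and $q_t$ exchanged.

**Theorem 1.** *Let $\beta>0$ and let $p_0$ be any prior on $\mathcal F$. Consider approximate TS with $t_{k+1}\le 2t_k+1$ for all $k$. If at each update time $q_t$ is faithful with probability at least $1-1/T$, then*
$$BR(T)\le\Lambda\,(t_0+T^\gamma).$$

The proof is in Appendix A. Taking $q_t=p_t$ shows that exact TS is optimal at every smoothness, which removes the polynomial gap in Grant and Leslie (2020). That special case essentially combines the ideas of Russo and Van Roy (2014) and Liu, Wang and Singh (2021). The main difficulty lies in deciding when an approximation is faithful.

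## 3 Bounds for the Laplace Approximation

Both of our samplers begin by playing a regular grid of $n$ points twice, so $t_0=2n$. For $i=1,2$, the *guard* $\bar f_i$ averages the rewards of pass $i$ over each of $\lceil n^{1/(2d)}\rceil^d$ equal cubes, and is projected onto $\mathcal I$. Put $u=n^{-1/(30d)}$.

A *batch* is a set of rounds whose actions do not depend on its own rewards. The *cross-fitted* expansion point of a round is a local polynomial estimate computed from other rounds of its batch, restricted to lie within $u$ of a guard. The first pass uses the guard $\bar f_2$, and all other batches use $\bar f_1$. Appendix B.2 gives the weights explicitly.

- **Batched Laplace TS** has $t_{k+1}=2t_k$ and uses cross-fitted expansion points throughout.
- **Sequential Laplace TS** has $t_{k+1}=t_k+1$. It uses cross-fitted points for the two passes. Afterwards it expands at its current mean, $m_t=\int g(a_t)\,q_{t-1}(dg)$.

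Neither policy uses $\beta$ or $L$.

### 3.1 Regret Upper Bound

**Theorem 2.** *Let $n\asymp\sqrt T$ and let $p_0$ be any prior on $\mathcal F$. Consider either*

*(a) batched Laplace TS with $\beta>2d/3$, or*

*(b) sequential Laplace TS with $\beta>d$.*

*Then w.o.p. the Laplace posterior is faithful at every update time, and $BR(T)\le\Lambda T^\gamma$.*

Let $\rho(y,m)$ be the remainder of the second-order Taylor expansion of $\psi$ about $\vartheta(m)$, evaluated at $\vartheta(y)$. Then
$$q_t(dg)\propto e^{D_t(g)}p_t(dg),\qquad D_t(g)=\sum_{i\le t}\rho(g(a_i),m_i).\tag{2}$$
We call $D_t$ the *distortion*, and write $D_B$ for the sum over a set of rounds $B$. With $e_i=f_0(a_i)-m_i$,
$$\rho(f_0(a_i),m_i)=\kappa(m_i)e_i^3+O(e_i^4)\tag{3}$$
for a known bounded function $\kappa$.

The distortion can grow with $T$. What matters in (2) is whether it is nearly constant in $g$ under the posterior. If $D_t(f_0)$ can be estimated accurately from the data, then this holds under every prior. To state this precisely, let
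$$\mathcal N=\{g\in\mathcal F:\|g-\bar f_i\|_\infty\le u\text{ for }i=1,2\}.$$

**Proposition 1.** *Let $\beta>2d/3$ and $n\asymp\sqrt T$. Let $t$ be an update time, $\mathcal E\in\mathcal H_t$, and $\hat D$ an $\mathcal H_t$-measurable statistic. Suppose that, for some $c>0$ and all $z\ge1$,*
$$\mathbb P\Big(\mathcal E,\ f_0\in\mathcal N,\ |D_t(f_0)-\hat D|+\sum_{i\le t}e_i^4>T^{-c}z\Big)\le T^2e^{-z}.\tag{4}$$
*Then $\mathbb P(\mathcal E,\ q_t\text{ is not faithful})$ is negligible.*

The next theorem supplies the estimator.

**Theorem 3.** *Let $\beta>2d/3$ and $n\asymp\sqrt T$. Fix a guard $\bar f$ and a batch $B$ of at most $T$ arbitrary actions, and use cross-fitted expansion points. There is a statistic $\hat D_B$ such that, for every fixed $f_0\in\mathcal F$ with $\|f_0-\bar f\|_\infty\le u$ and all $z\ge1$,*
$$\mathbb P\Big(|D_B(f_0)-\hat D_B|+\sum_{i\in B}e_i^4>T^{-c}z\Big)\le\Lambda Te^{-z}.$$

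*Proof of Theorem 2(a).* Conditional on $f_0$, the actions of a batch and its guard, the rewards of that batch are independent with their stated laws. So Theorem 3 applies to each of the $O(\log T)$ batches. Adding the estimators and decreasing $c$ gives (4), with $\mathcal E$ the sure event. Proposition 1 gives faithfulness. Theorem 1 gives the regret bound, since $\gamma>1/2$. $\square$

Proposition 1, Theorem 3 and Theorem 2(b) are proved in Appendix B.

### 3.2 Estimating the Distortion

*Sketch of proof of Theorem 3.* By (3), we must estimate $\sum_i\kappa(m_i)e_i^3$ from $N$ observations. We split each of the three factors into components of increasing resolution, where resolution $K$ refers to a partition into about $K$ cubes.

A product of components with resolutions $K\le K'\le K''$ has size about $N(KK'K'')^{-\beta/d}$. Multiplying three independent estimates gives an unbiased estimator of it, with error about $\sqrt{KK'/N}$. We estimate the product when $KK'\ll N$ and discard it otherwise. A discarded product has $KK'K''\gtrsim N^{3/2}$, so its size is at most about $N^{1-3\beta/(2d)}$. This vanishes when $\beta>2d/3$.

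### 3.3 Regret Lower Bounds

Below the threshold, no polynomial length of initial exploration restores the optimal rate.

**Theorem 4.** *Suppose that the reward family is not Gaussian and $\beta<2d/3$. Let $n\asymp T^\omega$ for a fixed $\omega\in(0,1)$. For every sufficiently large $T$ there is a prior on $\mathcal F$ under which both batched and sequential Laplace TS have*
$$BR(T)\ge c\,Tn^{-\beta/(2\beta+d)}\asymp T^{1-\omega(1-\gamma)}.$$

The exponent always exceeds $\gamma$, and it tends to one as $\omega\to0$. Up to logarithms, the bound is the worst-case loss from committing to a single action after the initial exploration.

The proof, in Appendix C, uses two laws for the fine structure of $f_0$ that agree in their first two moments. The data cannot distinguish them, but the distortion strongly favours one. A superior action exists only under the other.

### 3.4 Comparing Upper and Lower Bounds

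For $n\asymp\sqrt T$, the regret under the worst prior is as follows.

| Smoothness | Exact TS | Batched Laplace TS | Sequential Laplace TS |
|---|---|---|---|
| $\beta>d$ | $\tilde O(T^\gamma)$ | $\tilde O(T^\gamma)$ | $\tilde O(T^\gamma)$ |
| $2d/3<\beta\le d$ | $\tilde O(T^\gamma)$ | $\tilde O(T^\gamma)$ | open |
| $\beta<2d/3$ | $\tilde O(T^\gamma)$ | $\Omega(T^{(1+\gamma)/2})$ | $\Omega(T^{(1+\gamma)/2})$ |

In the setting of Grant and Leslie, the batched sampler is therefore optimal for all $M\ge0$, and the sequential sampler for all $M\ge1$.

At time $t=2n$ the results concern regression with a fixed design. Above the threshold, the expected total variation distance between $q_t$ and $p_t$ tends to zero uniformly over priors. Below it, the prior of Appendix C makes this distance at least $1/2-o(1)$. For $d=1$ and $1/2<\beta<2/3$, the Gaussian likelihood (1) can thus give the wrong posterior, even though the experiment is asymptotically Gaussian in the sense of Grama and Nussbaum.

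## 4 Conclusion

The accuracy of the Laplace posterior under arbitrary priors is governed by whether its distortion can be estimated. This gives optimal regret for approximate TS above $\beta=2d/3$ and a polynomial loss below it.

We have not settled the boundary $\beta=2d/3$, or updates in every round when $2d/3<\beta\le d$. Our guarantees use a known horizon, an initial grid and a prior supported on a Hölder ball. The priors in the lower bound are specially constructed and depend on $T$. Particular priors, such as Gaussian processes, may tolerate rougher functions.

## Appendix A Proof of Theorem 1: General Regret Bound

We use three standard facts throughout the appendices.

- $\mathcal F$ lies in a bounded Hölder ball of each smaller order.
- On a cube of side $h$, each $f\in\mathcal F$ is within $Ch^\beta$ of a polynomial of degree $M$ with bounded coefficients.
- $\mathcal F$ has uniform $\alpha$-nets of log-cardinality at most $C\alpha^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1961).

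All auxiliary estimators, including the guards and the cross-fitted points, use rewards clipped to $[-\log^2T,\log^2T]$. W.o.p. no reward is clipped. Clipping shifts the mean by at most $Ce^{-c\log^2T}$, which is smaller than every power of $1/T$ and is absorbed in the approximation errors below. In concentration arguments we therefore take $\eta_t$ to be centred and bounded by $b=3\log^2T$.

**Lemma 1.** *Under any policy there are $\mathcal H_t$-measurable functions $\hat f_t:\mathcal A\to\mathcal I$ and $w_t:\mathcal A\to[0,\Lambda]$ with the following properties.*

1. *$w_t$ depends only on $a_1,\dots,a_t$ and is nonincreasing in $t$.*
2. *For each $v>0$, at most $\Lambda v^{-2-d/\beta}$ rounds have $w_{t-1}(a_t)>v$.*
3. *W.o.p., $|\hat f_t-f_0|\le w_t$ on $\mathcal A$ for all $t\le T$.*
4. *The squares of those errors $|\hat f_{t-1}(a_t)-f_0(a_t)|$ that exceed $w_{t-1}(a_t)$ sum to at most $\Lambda\Xi$, where $\mathbb Ee^{\Xi/2}\le2$.*

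*Proof.* Let $\phi(a)$ be the vector of monomials of degree at most $M$, and put $\phi_i=\phi(a_i)$. Each dyadic cube $Q$ of level $j\ge1$, meaning side $2^{-j}$, stores an initially empty set of rounds $S_Q$. Put
$$V_Q=\mathrm{Id}+\sum_{i\in S_Q}\phi_i\phi_i^\top,\qquad\sigma_Q(a)=\|\phi(a)\|_{V_Q^{-1}}.$$
After round $t$, let $j_t(a)\ge0$ be the largest $j$ such that, for each $l=1,\dots,j$, the level-$l$ cube containing $a$ has $\sigma_Q(a)\le2^{-\beta l}$. Store round $t+1$ in the cube of level $j_t(a_{t+1})+1$ containing $a_{t+1}$.

Since $\sigma_Q\ge cT^{-1/2}$, only a fixed collection of $T^C$ cubes can be used. A round stored at level $j$ multiplies $\det V_Q$ by at least $1+2^{-2\beta j}$, while $\det V_Q\le T^C$. Hence
$$|S_Q|\le\Lambda2^{2\beta j}.\tag{5}$$

Let $Q$ be the cube of level $j=j_t(a)$ containing $a$. Define $\hat f_t(a)$ by projecting $\phi(a)^\top V_Q^{-1}\sum_{S_Q}\phi_iR_i$ onto $\mathcal I$, or as a fixed point of $\mathcal I$ if $j=0$. For $j\ge1$, polynomial approximation gives
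$$|\hat f_t(a)-f_0(a)|\le C2^{-\beta j}+\sigma_Q(a)\Big(C+C2^{-\beta j}\sqrt{|S_Q|}+Z_Q\Big),\qquad Z_Q=\Big\|\sum_{S_Q}\phi_i\eta_i\Big\|_{V_Q^{-1}}.$$

The process $\mathcal M_Q=(\det V_Q)^{-1/2}e^{Z_Q^2/(2b^2)}$ is a supermartingale starting at one. Indeed, it is the average over a standard Gaussian vector $x$ of $\exp\sum_{S_Q}[\langle x,\phi_i\rangle\eta_i/b-\langle x,\phi_i\rangle^2/2]$. Put $X_Q=\log\max_{t\le T}\mathcal M_Q$. By (5),
$$|\hat f_t(a)-f_0(a)|\le\Lambda2^{-\beta j_t(a)}\sqrt{1+X_Q},\tag{6}$$
where we take $X_Q=0$ at level zero.

Define $w_t(a)$ as the right side of (6) with $X_Q$ replaced by $\log^2T$. Property 1 holds because each $\sigma_Q$ decreases with time. Property 2 follows by summing (5) over cubes. Property 3 follows from Ville's inequality $\mathbb P(X_Q\ge k)\le e^{-k}$.

Let $\Xi=\sum_QX_Q\mathbb 1\{X_Q>\log^2T\}$. A round predicted by $Q$ is stored in a child of $Q$, so (5) and (6) give the bound $\Lambda\Xi$ in property 4.

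Each round changes only one $\mathcal M_Q$. A product of these processes, each stopped when it reaches a level $e^{k_Q}$, is therefore a supermartingale. So for any set of cubes, the probability that all of them have $X_Q\ge k_Q$ is at most $e^{-\sum k_Q}$. Expanding the product below, with $k_0=\lfloor\log^2T\rfloor$, we obtain
$$\mathbb Ee^{\Xi/2}\le\mathbb E\prod_Q\Big(1+\sum_{k\ge k_0}e^{(k+1)/2}\mathbb 1\{X_Q\ge k\}\Big)\le\prod_Q(1+Ce^{-k_0/2})\le2.\qquad\square$$

*Proof of Theorem 1.* Write $a^*=a^*(f_0)$ and $\bar w_t=\mathbb Ew_t(a^*)$. Suppose that round $t+1$ uses $q_{t_k}$, so that $t/2\le t_k\le t$. Let $g$ be an independent draw from $p_{t_k}$.

Regret is bounded and nonnegative, so faithfulness gives
$$\mathbb E[f_0(a^*)-f_0(a_{t+1})]\le2\,\mathbb E[f_0(a^*)-f_0(a^*(g))]+C/T.$$
Given $\mathcal H_{t_k}$, the points $a^*$ and $a^*(g)$ have the same law. Subtracting $\hat f_{t_k}$ at both points and using Lemma 1, the right side is at most
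$$4\bar w_{t_k}+C/T\le4\bar w_{\lceil t/2\rceil}+C/T.$$

Given $\mathcal H_{t_k}$, the function $w_t$ is determined by $a_{t_k+1},\dots,a_t$. These actions are conditionally independent of $a^*$ and of $a_{t+1}$. The other direction of faithfulness thus gives $\bar w_t\le2\,\mathbb Ew_t(a_{t+1})+\Lambda/T$. Summing over rounds,
$$BR(T)\le\Lambda(t_0+1)+C\,\mathbb E\sum_{t\le T}w_{t-1}(a_t).$$
By property 2, the last sum is at most $Tv+\Lambda v^{-1-d/\beta}$ for every $v>0$. Take $v=T^{-\beta/(2\beta+d)}$. $\square$

## Appendix B Further Proofs for the Upper Bound

### B.1 Proof of Proposition 1

Put $h_i=\vartheta(g(a_i))-\vartheta(f_0(a_i))$. Since $e_i-v_i\delta_i(f_0)=O(e_i^2)$, equation (1) gives
$$\ell_t(g)-\ell_t(f_0)=\sum_{i\le t}h_i\eta_i-\frac12\sum_{i\le t}v_ih_i^2+O\Big(\sum_{i\le t}|h_i|e_i^2\Big).\tag{7}$$

**Lemma 2.** *Let $\beta>2d/3$ and $n\asymp\sqrt T$. W.o.p., $f_0\in\mathcal N$, and $q_t(\mathcal N^c)\le T^{-3}$ at every update time at which $\sum_{i\le t}e_i^4\le1$.*

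*Proof.* Functions in $\mathcal F$ are uniformly $2/3$-Hölder. Hence w.o.p. each guard has error at most $Cn^{-1/(3d)}+\Lambda n^{-1/4}\le u/2$.

Fix a small $c_0>0$. We claim that w.o.p., for all $g\in\mathcal F$ and $t\le T$,
$$\Big|\sum_{i\le t}h_i\eta_i\Big|\le c_0\|h\|_2^2+\Lambda T^{3/7}.\tag{8}$$
Take uniform nets at the scales $\alpha_j=2^{-j}T^{-2/7}$, down to $1/T$. Their log-cardinalities are at most $C\alpha_j^{-3/2}$.

On the coarsest net, use the supermartingales $\exp\sum_i(xh_i\eta_i-x^2b^2h_i^2/2)$ with $x=\pm c_0/b^2$. They give (8) there, with $c_0/2$ in place of $c_0$. Passing from $g$ to its net point increases $\|h\|_2^2$ to at most $2\|h\|_2^2+CT^{3/7}$. By Azuma's inequality and a union bound, every link between successive nets contributes at most $\Lambda\sqrt T\alpha_j^{1/4}\le\Lambda T^{3/7}$. The final remainder contributes at most $\Lambda$. This proves (8).

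The $v_i$ are bounded above and away from zero. If $\sum e_i^4\le1$, then (7), (8) and Cauchy–Schwarz give
$$-C\|h\|_2^2-\Lambda T^{3/7}\le\ell_t(g)-\ell_t(f_0)\le-c\|h\|_2^2+\Lambda T^{3/7}.$$

Partition $\mathcal F$ into at most $\exp(CT^{3/7})$ sets of diameter at most $2\alpha_0$. Since $f_0\sim p_0$, w.o.p. the set containing $f_0$ has prior mass at least $\exp(-(C+1)T^{3/7})$. Therefore
$$\int e^{\ell_t(g)-\ell_t(f_0)}p_0(dg)\ge\exp(-\Lambda T^{3/7}).$$

If $g\notin\mathcal N$, then $\|g-f_0\|_\infty>u/2$. So $|g-f_0|\ge u/4$ on a cube of side $cu^{3/2}$, and the initial grid alone gives
$$\|h\|_2^2\ge cnu^{2+3d/2}\ge cT^{53/120}.$$
Since $53/120>3/7$, the lemma follows. $\square$

*Proof of Proposition 1.* Put $Y(g)=D_t(g)-\hat D$ and $\mathcal G=\{g\in\mathcal N:|Y(g)|\le T^{-c/2}\}$. Both are determined by $\mathcal H_t$, and $p_t$ is the conditional law of $f_0$. Integrating (4) therefore gives
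$$\mathbb E\Big[\mathbb 1_{\mathcal E}\int_{\mathcal N\setminus\mathcal G}e^{|Y|}dp_t\Big]=\mathbb E\big[\mathbb 1_{\mathcal E}\mathbb 1\{f_0\in\mathcal N\setminus\mathcal G\}e^{|Y(f_0)|}\big]\le CT^2e^{-T^{c/2}}.$$

Now use Markov's inequality, Lemma 2 and the bound on $\sum e_i^4$ in (4). On $\mathcal E$, outside a negligible event, each of $\int_{\mathcal N\setminus\mathcal G}e^{|Y|}dp_t$, $p_t(\mathcal N^c)$ and $q_t(\mathcal N^c)$ is at most $T^{-3}$.

In particular $\int e^Ydp_t\ge1/2$, so by (2) both $p_t$ and $q_t$ give mass $1-O(T^{-3})$ to $\mathcal G$. On $\mathcal G$ the density $dq_t/dp_t$ varies by a factor of at most $\exp(2T^{-c/2})$. It therefore equals $1+O(T^{-c/2}+T^{-3})$ there, and $q_t$ is faithful. $\square$

### B.2 Cross-Fitted Expansion Points

Put $s=\min(\beta/d,1)$. For a set $I$ of $N\ge1/u$ rounds, let $K_j=2^jN^{3/7}$, and let $J$ be the least index with $K_J>N/\log^2T$. We identify a function with its vector of values at the relevant actions.

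**Lemma 3.** *There are a set $G\subset I$ with $|G|\ge N/2$ and matrices $W_0$ and $W_{k,j}$, for $1\le k\le3$ and $0\le j<J$, all depending only on the actions. Their rows are indexed by $G$ and their columns by pairwise disjoint subsets of $I\setminus G$. Assign resolution $K_0$ to $W_0$ and $K_j$ to $W_{k,j}$. A matrix $W$ of resolution $K$ has the following properties.*

1. *$\|Wf-f\|_\infty\le CK^{-s}$ on $G$, for all $f\in\mathcal F$.*
2. *Row $i$ involves only actions within $CK^{-1/d}$ of $a_i$. It has $\ell_1$ norm at most $C$ and Euclidean norm at most $\Lambda\sqrt{K/N}$.*
3. *$W$ has rank at most $CK$ and operator norm at most $\Lambda$.*

*Proof.* We build the matrices in turn, each time from the rounds not yet removed. For resolution $K$, partition $\mathcal A$ into $\lceil K^{1/d}\rceil^d$ equal cubes. Split the rounds in each cube into as few groups of size at most $\lceil N/K\rceil$ as possible. There are at most $CK$ groups.

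Represent each action by its vector of monomials of degree at most $d$. In each group, choose from these vectors a basis of their span with maximal volume, and remove its rounds. By Cramer's rule, every remaining vector is a combination of the basis with coefficients in $[-1,1]$. Do this $r=\lfloor N/(K\log^2T)\rfloor$ times, or until the group is empty. The row of $W$ for a surviving round is the average of its $r$ representations.

Each row reproduces polynomials of degree $d$ and has at most $Cr$ nonzero entries, each of size at most $1/r$. This gives properties 1 and 2. Within a group the row is a linear function of the monomial vector, which gives the rank bound. Each column has $\ell_1$ norm at most $\lceil N/K\rceil/r\le\Lambda$, so Schur's test bounds the operator norm.

Each matrix removes at most $CN/\log^2T$ rounds, and there are $O(\log T)$ matrices. Let $G$ be the set of rounds never removed, and restrict all rows to $G$. $\square$

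The cross-fitted rule starts with $I$ equal to the batch. While $|I|\ge1/u$, it applies Lemma 3. For $i\in G$ it takes $m_i$ to be the projection of $(W_0R)_i$ onto
$$[\bar f(a_i)-u,\ \bar f(a_i)+u]\cap\mathcal I,$$
and then replaces $I$ by $I\setminus G$. We call the successive sets $G$ *layers*. There are $O(\log T)$ of them. Fewer than $1/u$ rounds are left over, and for these $m_i=\bar f(a_i)$.

### B.3 Proof of Theorem 3

The leftover rounds contribute at most $Cu^2$. Every layer has $N\ge1/u\ge T^c$. It therefore suffices to find, for each layer $G$, a statistic $\hat D_G$ such that
$$|D_G(f_0)-\hat D_G|+\sum_{i\in G}e_i^4\le\Lambda z(u+N^{-c})\tag{9}$$
with probability at least $1-\Lambda Te^{-z}$. Vectors below are indexed by $G$.

**Step 1: noise bounds.** For a fixed vector $x$ and a matrix $W$ from Lemma 3, Hoeffding's inequality gives
$$|\langle x,W\eta\rangle|\le\Lambda\sqrt z\,\|x\|_2\quad\text{with probability at least }1-2e^{-z}.\tag{10}$$
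The same holds for the identity matrix. Apply Hoeffding's inequality to each row, and apply (10) with $z+CK$ in place of $z$ to a $1/2$-net of the unit sphere in the range of $W$. With probability at least $1-\Lambda Te^{-z}$, every matrix of Lemma 3 then satisfies
$$\|W\eta\|_\infty\le\Lambda\sqrt{zK/N},\qquad\|W\eta\|_2\le\Lambda\sqrt{K+z}.\tag{11}$$

The projection interval contains $f_0(a_i)$, so projection cannot increase the error. Moreover $K_0^{-s}\le N^{-2/7}=\sqrt{K_0/N}$. Hence, under (11),
$$\|e\|_\infty\le\min\big(2u,\Lambda\sqrt{zK_0/N}\big),\qquad\|e\|_2^2\le\Lambda(K_0+z).\tag{12}$$

**Step 2: large $z$.** By (3) and (12), there is a factor $\Lambda_1$ such that
$$|D_G(f_0)|+\sum_{i\in G}e_i^4\le\Lambda_1u(K_0+z).$$
We will project our estimator onto $[-2\Lambda_1uK_0,2\Lambda_1uK_0]$. This ensures (9) for $z>K_0$. For $z\le K_0$ the projection cannot increase the error.

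From now on let $z\le K_0$. Then
$$\sum_{i\in G}e_i^4\le\|e\|_\infty^2\|e\|_2^2\le\Lambda zN^{-1/7},$$
so it remains to estimate $\sum_G\kappa_ie_i^3$, where $\kappa_i=\kappa(m_i)$.

**Step 3: the estimator.** Let $W_{k,J}$ be the identity on $G$. Define
$$x_{k,0}=W_{k,0}f_0-m,\qquad x_{k,j}=W_{k,j}f_0-W_{k,j-1}f_0\quad(1\le j\le J).$$
Define $\hat x_{k,j}$ in the same way with $R$ in place of $f_0$. For each $k$ we have $\sum_jx_{k,j}=e$, so
$$\sum_{i\in G}\kappa_ie_i^3=\sum_{j_1,j_2,j_3}\langle\kappa,\ x_{1,j_1}x_{2,j_2}x_{3,j_3}\rangle,\tag{13}$$
with products taken coordinatewise.

Choose $\tau\in(0,1/30]$ with $3s(1-\tau)/2>1$. *Keep* a term of (13) if the product of its two smallest resolutions is at most $N^{1-\tau}$. Let $\hat D_G$ be the sum of the kept terms with $\hat x$ in place of $x$, projected as in Step 2.

By Lemma 3, $\|x_{k,j}\|_\infty\le CK_j^{-s}$ for $j\ge1$. Together with (11) and (12), this gives
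$$\|x_{k,j}\|_\infty\le\Lambda\sqrt{zK_0/N},\qquad\|x_{k,j}\|_2\le\Lambda\sqrt{K_0}\qquad(j\le J),\tag{14}$$
$$\|\hat x_{k,j}\|_\infty\le\Lambda\sqrt{zK_j/N},\qquad\|\hat x_{k,j}\|_2\le\Lambda\sqrt{K_j}\qquad(j<J).\tag{15}$$

**Step 4: discarded terms.** The three resolutions of a discarded term have product at least $N^{3(1-\tau)/2}$. If none of its indices is zero, its absolute value is at most $CN^{1-3s(1-\tau)/2}\le CN^{-c}$.

Otherwise exactly one index is zero, because $K_0^2\le N^{1-\tau}$. The other two resolutions then exceed $N^{4/7-\tau}$. By (14) and $s>2/3$, the absolute value is at most
$$\Lambda\sqrt{NK_0}\;N^{-\frac43(\frac47-\tau)}=\Lambda N^{-1/21+4\tau/3}\le\Lambda N^{-c}.$$

**Step 5: kept terms.** Call the factors of a kept term $X,Y,Z$, ordered so that $K_X\ge K_Y\ge K_Z$. Only $X$ can have index $J$, since $K_0K_J>N^{1-\tau}$. The errors $\hat X-X$, $\hat Y-Y$, $\hat Z-Z$ and the vector $m$ therefore depend on four disjoint sets of rewards.

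The estimation error of the term is
$$\langle\kappa\hat Y\hat Z,\hat X-X\rangle+\langle\kappa X\hat Z,\hat Y-Y\rangle+\langle\kappa XY,\hat Z-Z\rangle.$$
In each inner product the two vectors are independent. Under (14) and (15), each left vector has Euclidean norm at most $\Lambda\sqrt{zK_YK_Z/N}$. Applying (10) conditionally on the left vector, the error is at most $\Lambda zN^{-\tau/2}$, outside a further event of probability at most $Ce^{-z}$.

There are $O(\log^3T)$ terms in (13), so (9) follows. Summing over layers proves the theorem. $\square$

### B.4 Proof of Theorem 2(b)

Use the band of Lemma 1. For $t>2n$, let $y_t$ be the projection of $\hat f_{t-1}(a_t)$ onto $[\bar f_1(a_t)-u,\bar f_1(a_t)+u]$, and put $r_t=\min(2u,w_{t-1}(a_t))$. Since $\beta>d$, property 2 gives
$$\sum_tr_t^3\le\Lambda\int_0^{2u}v^{-d/\beta}dv\le\Lambda u^{1-d/\beta}.$$
If $f_0\in\mathcal N$, then $|f_0(a_t)-y_t|\le2u$, and property 4 gives
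$$\sum_t|f_0(a_t)-y_t|^3\le\Lambda(u^{1-d/\beta}+u\Xi).$$

Let $\mathcal E_t\in\mathcal H_t$ be the event that $|m_i-y_i|\le r_i+1/T$ for all $2n<i\le t$. On $\mathcal E_t\cap\{f_0\in\mathcal N\}$,
$$\sum_{2n<i\le t}|e_i|^3\le\Lambda(u^{1-d/\beta}+u\Xi).$$
Also $\mathbb P(\Xi>2z)\le2e^{-z}$. So (4) holds with $\mathcal E=\mathcal E_t$ and with $\hat D$ the sum of the estimators of Theorem 3 for the two initial passes. By Proposition 1, $\mathbb P(\mathcal E_t,\ q_t\text{ is not faithful})$ is negligible.

W.o.p., $|f_0(a_{t+1})-y_{t+1}|\le r_{t+1}$. The law of $f_0$ given $(\mathcal H_t,a_{t+1})$ is $p_t$. By Markov's inequality, w.o.p. the set
$$\{g:|g(a_{t+1})-y_{t+1}|>r_{t+1}\}$$
has $p_t$-mass at most $T^{-2}$. If $q_t$ is faithful, its $q_t$-mass is at most $3T^{-2}$. The mean $m_{t+1}$ is then within $r_{t+1}+1/T$ of $y_{t+1}$.

Thus $\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})$ is negligible, uniformly in $t$. Since $\mathcal E_{2n}$ is sure, a union bound shows that w.o.p. every $q_t$ is faithful. Theorem 1 completes the proof. $\square$

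## Appendix C Proof of the Regret Lower Bound

### C.1 The Prior

The family is not Gaussian and $\psi$ is analytic, so $\psi'''(\theta_0)\ne0$ at some interior point $\theta_0$ of $\Theta$. Put $s_1=\max(\beta/d,3/5)<2/3$, and choose $\tau>0$ with
$$s_1(1/2+3\tau)<(1-\tau)/3.\tag{16}$$
In particular $\tau<1/64$.

Let $U_j=n^{(1+\tau)^{j-1}}$. In this appendix $J$ denotes the least index with $U_{J+1}\ge T$. It is bounded in terms of $\omega$ and $\tau$. Fix disjoint closed cubes $\mathcal A_0,\dots,\mathcal A_J\subset\mathcal A$, called *regions*, whose sizes and separation depend only on $J$ and $d$. For $j\ge1$, divide $\mathcal A_j$ into $K_j$ equal cubic *cells*, and set
$$K_j\asymp U_j^{1/2+3\tau},\qquad\alpha_j=U_j^{-(1-\tau)/3},\qquad\nu_j=U_j^{1/2-2\tau}.$$
These choices give
$$K_j\nu_j\asymp U_{j+1},\quad\alpha_j\sqrt{\nu_j}\le U_j^{-1/12},\quad U_{j+1}\alpha_j^4\le1,\quad U_j\alpha_j^3=U_j^\tau,\quad U_{j+1}\alpha_j^6\nu_j^2=U_j^{-\tau}.\tag{17}$$

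Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to one at exactly one point. Let $\varphi_Q$ be its rescaling to a cell $Q$. Let $\varphi_0$ be its rescaling to a subcube of $\mathcal A_0$ of side $n^{-1/(2\beta+d)}$. Put $\Delta=c_1n^{-\beta/(2\beta+d)}$, with $c_1$ small.

Take a smooth partition of unity $(\chi_j)_{j=0}^J$ with $\chi_j=1$ on $\mathcal A_j$. The prior is supported on functions $g$ of the form
$$\vartheta\circ g=\theta_0-\tfrac12\Delta\chi_0-\sum_{j\ge1}4\alpha_j\chi_j+x_0\varphi_0+\sum_Qx_Q\varphi_Q,$$
where $x_0\in\{0,\Delta\}$ and $x_Q\in[0,4\alpha_j]$ for $Q\subset\mathcal A_j$. By (16), $\alpha_jK_j^{s_1}\to0$. So these functions belong to $\mathcal F$ for small $c_1$ and large $T$. Those with $x_0=0$ also lie in a bounded Hölder ball of order $s_1d$.

In a region with amplitude $\alpha=\alpha_j$, consider two laws. One puts masses $3/4$ and $1/4$ on $\alpha$ and $3\alpha$. The other puts masses $1/4$ and $3/4$ on $0$ and $2\alpha$. The difference of their expectations is a quarter of a third finite difference. We can therefore name them $\pi$ and $\pi'$ so that, for smooth $F$,
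$$\pi'F-\pi F=\tfrac14\operatorname{sgn}(\psi'''(\theta_0))\,\alpha^3\,\overline{F'''},\tag{18}$$
where the bar denotes an average over $[0,3\alpha]$ against a probability density that does not depend on $F$.

The prior first draws a *type* $\iota$.

- With probability $1/2$, $\iota=0$. Then $x_0=\Delta$, and the $x_Q$ are independent with the law $\pi$ of their region.
- With probability $1/(2J)$ each, $\iota=j\ge1$. Then $x_0=0$, and the $x_Q$ are independent, with law $\pi'$ in region $j$ and law $\pi$ elsewhere. Finally, a region $l\ge1$ and one of its cells are chosen uniformly, and that cell's coefficient is reset to $4\alpha_l$. We call this cell the *peak*.

A function of nonzero type has its unique maximum in its peak, at the point where $\varphi_Q=1$. If $f_0$ has type zero, every such action has regret at least $c\Delta$.

From now on we condition on $f_0$ having type zero. It suffices to show that, with probability $1-o(1)$, the sampler never draws type zero.

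### C.2 Exact and Approximate Evidence

Fix a region $j\ge1$, and omit the index from $\alpha,\nu,U$. Put $\theta=\theta_0-4\alpha$. For a cell $Q$ of this region, write $\varphi_i=\varphi_Q(a_i)$. With sums over the visits to $Q$ so far, define
$$F_Q(x)=\exp\sum_i\big[x\varphi_iR_i-\psi(\theta+x\varphi_i)+\psi(\theta)\big],\qquad S_Q=\sum_i\varphi_i(R_i-\psi'(\theta)).$$
Thus $F_Q$ is the exact likelihood of $x_Q$, normalised at zero. By (2), the Laplace likelihood is $\tilde F_Q=F_Qe^{\Gamma_Q}$, where $\Gamma_Q(x)$ is the cell's distortion at $x$ minus its distortion at zero.

Call the region *fresh* if every cell has at most $C_1\nu$ visits and $|S_Q|\le\sqrt\nu\log^3T$. The constant $C_1$ is fixed in Section C.3. In a fresh region, $(\log F_Q)'=S_Q+O(\nu\alpha)$, and the next two derivatives are $O(\nu)$. Hence, on $[0,4\alpha]$,
$$F_Q=1+o(1),\qquad|F_Q^{(k)}|\le\Lambda\nu^{k/2}\quad(k=1,2,3).\tag{19}$$

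**Lemma 4.** *With probability $1-o(1)$, the exact Bayes factor $\prod_{Q\subset\mathcal A_j}\pi'F_Q/\pi F_Q$ stays above $1/2$ until region $j$ first ceases to be fresh.*

*Proof.* The product is the likelihood ratio between two laws of the history under the same policy. One is type zero. The other is type zero with $\pi'$ in place of $\pi$ in region $j$.

Consider a visit to $Q$ while the region is fresh. Let $H_y(x)$ be the density of the new reward $y$ relative to $P_\theta$, when $x_Q=x$. The two predictive densities are
$$1+\frac{\pi[F_Q(H_y-1)]}{\pi F_Q}\quad\text{and}\quad1+\frac{\pi'[F_Q(H_y-1)]}{\pi'F_Q}.$$
Put $\zeta(y)=(1+|y|)^3e^{4\alpha|y|}$. Then $|H_y-1|\le C\alpha\zeta(y)$, and the first three derivatives of $H_y$ are bounded by $C\zeta(y)$. By (18) and (19), the two densities differ by at most
$$\Lambda\alpha^3(\nu+\alpha\nu^{3/2})\zeta(y)\le\Lambda\alpha^3\nu\,\zeta(y).$$
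Both densities are at least $ce^{-4\alpha|y|}$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is therefore at most $\Lambda\alpha^6\nu^2$.

At most $CU_{j+1}$ such visits occur, and visits elsewhere contribute nothing. By (17), the histories stopped when freshness ends have divergence at most $\Lambda U^{-\tau}$. By Pinsker's inequality, their total variation distance is $o(1)$. The event that the ratio falls to $1/2$ is at most half as likely under the second law as under the first. Its probability is thus at most twice this distance. $\square$

We next bound the errors of the cross-fitted points. Ignoring the term $\Delta\varphi_0$ for the moment, both guards are w.o.p. accurate to within $u$. By Lemma 3 with smoothness $s_1d$, and by (11), a layer then has errors at most
$$\Lambda N^{-2/7}+CN^{-3s_1/7}\le\Lambda N^{-9/35}.$$
Their fourth powers sum to at most $\Lambda N^{-1/35}\le\Lambda u^{1/35}$. The leftover rounds of a batch contribute at most $u^3$.

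The guards and smoothers are local and have bounded row sums. The term $\Delta\varphi_0$ therefore adds at most $C\Delta$ to these error bounds, and adds nothing in regions $j\ge1$. So w.o.p. there are numbers $\epsilon_i$ with $\sum\epsilon_i^4\le1$ such that all cross-fitted points satisfy
$$|e_i|\le\epsilon_i\ \text{ in regions }j\ge1,\qquad|e_i|\le\epsilon_i+C\Delta\ \text{ in }\mathcal A_0.\tag{20}$$

An expansion point given by the mean of $q_{i-1}$ has $|e_i|\le C\alpha$ in region $j$, since all functions in the prior's support agree there to this accuracy. Put $\bar e_i=|e_i|+\alpha$. Under (20), equation (17) shows that for either sampler a fresh region has
$$\sum_{i:\,a_i\in\mathcal A_j}\bar e_i^{\,4}\le C.\tag{21}$$

**Lemma 5.** *Suppose that region $j$ is fresh and (21) holds. Then $\tilde F_Q=1+o(1)$ on $[0,4\alpha]$, uniformly over its cells. Suppose also that, for some $A\ge U$, the region has at most $CA$ visits and $\sum\varphi_i^3\ge cA$ over these visits. Then*
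$$\sum_{Q\subset\mathcal A_j}\log\frac{\pi'\tilde F_Q}{\pi\tilde F_Q}\ \ge\ \sum_{Q\subset\mathcal A_j}\log\frac{\pi'F_Q}{\pi F_Q}+cU^\tau.$$

*Proof.* Fix a cell and omit its index. Put $E_k=\sum_i\bar e_i^{\,k}$, summing over its visits. Since $\rho$ is a second-order Taylor remainder,
$$|\Gamma'|\le CE_2,\qquad|\Gamma''|\le CE_1,\qquad\Gamma'''=(\psi'''(\theta_0)+o(1))\sum_i\varphi_i^3.$$
By (21) and Cauchy–Schwarz, $E_2\le C\sqrt\nu$. Thus $|\Gamma|\le C\alpha E_2=o(1)$, which proves the first claim.

The product rule gives
$$\tilde F'''-F'''=\tilde F\Gamma'''+(e^\Gamma-1)F'''+e^\Gamma\big[3F''\Gamma'+3F'(\Gamma''+\Gamma'^2)+F(3\Gamma'\Gamma''+\Gamma'^3)\big].$$
By (19), the terms after the first total at most $\Lambda(\nu E_2+\sqrt\nu E_1)$ in absolute value. Also
$$|F'''|\,\Big|\frac1{\pi\tilde F}-\frac1{\pi F}\Big|\le\Lambda\nu^{3/2}\alpha E_2\le\Lambda\nu E_2.$$
Apply (18) to $F$ and to $\tilde F$. Both ratios $\pi'F/\pi F$ and $\pi'\tilde F/\pi\tilde F$ are $1+o(1)$, so the mean value theorem gives
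$$\log\frac{\pi'\tilde F}{\pi\tilde F}-\log\frac{\pi'F}{\pi F}\ge\alpha^3\Big[c\sum_i\varphi_i^3-\Lambda(\nu E_2+\sqrt\nu E_1)\Big].$$

Now sum over cells. By (21) and Hölder's inequality, $\sum_QE_2\le CA^{1/2}$ and $\sum_QE_1\le CA^{3/4}$. Since $A\ge U$ and $\nu=U^{1/2-2\tau}$, the error terms in the bracket total at most $\Lambda AU^{-\tau}=o(A)$. The sum is therefore at least $c\alpha^3A\ge cU^\tau$. $\square$

### C.3 Completing the Proof

With probability $1-o(1)$, the conclusion of Lemma 4 holds for every region, (20) holds, and so do the following four statements.

1. At all times, the number of visits to each cell after round $2n$ is at most twice the sum of their conditional probabilities, plus $\log^2T$. For each region, the number of such visits is at most twice the corresponding sum plus $\log^2T$, and at least half of it minus $\log^2T$.
2. Every cell of region $j$ has $|S_Q|\le\sqrt{\nu_j}\log^3T$ throughout its first $C_1\nu_j$ visits.
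3. The initial rounds in the support of $\varphi_0$ change the Laplace log-odds between $x_0=0$ and $x_0=\Delta$ by at most $\Lambda$.
4. Type zero is never drawn in a round where its conditional probability is at most $T^{-2}$.

Statement 1 is the multiplicative Chernoff bound for adapted indicators. Statement 2 follows from Azuma's inequality and $\nu_j\alpha_j\le\sqrt{\nu_j}$. Statement 3 follows from (7) and (20), because at most $C\Delta^{-2}$ rounds are involved and each has $|h_i|\le\Delta$. Statement 4 is a union bound. We work on this event.

Let $b_i$ be the conditional probability that round $i$ plays in region $J$, and define the clock
$$A_t=n+\sum_{2n<i\le t}b_i\in[U_1,U_{J+1}].$$
We prove two claims by induction over the update times $t$:

- every region $j\ge1$ with $U_{j+1}\ge A_t$ has been fresh up to time $t$;
- $q_t(\iota=0)\le T^{-2}$.

*Freshness.* Take $j$ with $U_{j+1}\ge A_t$. The clock is nondecreasing, so regions $j$ and $J$ were fresh at all earlier update times. The Laplace likelihood factorises over cells. By the first claim of Lemma 5, placing the peak in any cell of a fresh region changes the marginal likelihood of each nonzero type by a factor $1+o(1)$.

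In each round $2n<i\le t$, every cell of region $j$ was therefore played with probability $(1+o(1))b_i/K_j$. Including the initial grid, statement 1 bounds its number of visits by
$$C(A_t/K_j+1)+\log^2T.$$
The constant here does not depend on $C_1$ once $T$ is large. By (17), this is at most $C_1\nu_j$ if $C_1$ is chosen large enough. With statement 2, the region has been fresh up to time $t$.

*Suppression of type zero.* Choose $j\le J$ with $U_j\le A_t\le U_{j+1}$. By the same probabilities and statement 1, region $j$ has at most $CA_t$ visits. At least $c(A_t-n)-\log^2T$ of them occurred after round $2n$, and these have $\varphi_i=1$.

If $j\ge2$, then $A_t\ge n^{1+\tau}$. If $j=1$, then $K_1=o(n)$, so the initial grid contributes at least $cn$ to $\sum\varphi_i^3$. In both cases $\sum\varphi_i^3\ge cA_t$. Lemmas 4 and 5 now give
$$\prod_{Q\subset\mathcal A_j}\frac{\pi'\tilde F_Q}{\pi\tilde F_Q}\ge\tfrac12\exp(cn^\tau).$$

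Compare type zero with type $j$ having its peak in region $J$. The prior odds are constant, and the peak contributes a factor $1+o(1)$. By the induction hypothesis and statement 4, $\mathcal A_0$ has not been played since round $2n$. By statement 3, it contributes a factor of at most $e^\Lambda$. Hence
$$q_t(\iota=0)\le C\exp(\Lambda-cn^\tau)\le T^{-2},$$
which completes the induction.

By statement 4, type zero is never drawn. Since $f_0$ has type zero with probability $1/2$,
$$BR(T)\ge\big(\tfrac12-o(1)\big)(T-2n)\,c\Delta\ge c\,Tn^{-\beta/(2\beta+d)}.$$
This proves Theorem 4. $\square$
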